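# Normal Approximations for Test Statistics of Zero–One Tables With Arbitrary Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the null distributions of test statistics for an m × n zero–one table with fixed margins. The margins are arbitrary, and cell weights and structural zeros are allowed. We show that the joint generating function of any k rows has no zeros in a region that depends on k alone. From this we derive a central limit theorem for quadratic statistics of the whole table, valid when the standard deviation exceeds an explicit scale by a power of n. For the unnormalized Roberts–Stone statistic the scale is m² + Σc_j², where the c_j are the column sums. We verify this condition for uniform tables with heterogeneous Rasch-type margins when log n ≪ m ≤ n^{1−ε}. Dense square tables are not covered. We also prove that, for uniform tables of every size and with all margins, the co-occurrence count of two rows is distributed as a sum of independent variables with values in {0, 1, 2}.

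KEY WORDS: Central limit theorem; Conditional inference; Co-occurrence; Cumulant; Rasch model; Zero–one table.

## 1. INTRODUCTION

### 1.1 Co-Occurrence Tests

An ecologist who records which of m species live on which of n islands obtains a zero–one table T = (t_ij). The number of islands shared by species a and b is

$$s_{ab}=\sum_{j=1}^n t_{aj}t_{bj}.$$

Sanderson (2000) used s_ab to test for an interaction between two given species. To test the whole community, Roberts and Stone (1990) used Q/[m(m − 1)], where

$$Q=\sum_{a\ne b}s_{ab}^2. \tag{1}$$

Both tests compare the observed value with its distribution over all tables having the observed margins. The same reference distribution gives the exact tests of the Rasch (1960) model, with items as rows and persons as columns.

Chen, Diaconis, Holmes, and Liu (2005) developed sequential importance sampling (SIS) for these tests because analytic approximations to the null distributions were lacking. Simulation is now much better understood. SIS is efficient for certain sparse margins (Blanchet 2009) and can need exponentially many samples for others (Bezáková, Sinclair, Štefankovič, and Vigoda 2012). The swap chain mixes in polynomial time for all margins (Fu, Qin, and Wang 2026). These results do not describe the shape of the null distribution, which is the question we take up here.

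### 1.2 Problem Formulation

Let Σ_rc be the set of zero–one tables with row sums r_1, …, r_m and column sums c_1, …, c_n. Given weights w_ij ≥ 0, we call

$$p(\mathbf T)\propto\prod_{i,j}w_{ij}^{t_{ij}},\qquad \mathbf T\in\Sigma_{\mathbf{rc}}, \tag{2}$$

a *fixed-margin distribution*. We set 0⁰ = 1 and assume that some table has positive weight. The choice w_ij ≡ 1 gives the uniform distribution, and w_ij = 0 gives a structural zero.

In graph language, s_ab counts common neighbors and Q is an affine function of the number of 4-cycles. Limit laws for subgraph counts are known for random regular graphs, both sparse (Gao and Wormald 2008) and dense (Sah and Sawhney 2023). For irregular degrees, the main tool has been asymptotic enumeration, which requires the cell probabilities to be controlled throughout the table (Barvinok and Hartigan 2013; Isaev and McKay 2018). For unrestricted margins, the theory of stable polynomials describes a single row: the number of its 1's in any set of columns is a sum of independent Bernoulli variables (see Borcea, Brändén, and Liggett 2009). That theory does not directly apply to s_ab, which involves two constrained rows, or to Q, which involves all of them.

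Our approach uses the zeros of generating functions. Section 2 gives a zero-free region for any k rows, whatever the rest of the table may be. Section 3 obtains an exact decomposition of s_ab. Section 4 passes from a few rows to the whole table through cumulants of high order. Section 5 applies the result to Q, and Section 6 discusses the cases that remain open.

## 2. A ZERO-FREE REGION FOR A FEW ROWS

Fix a set K of k rows. The *pattern* of column j is I_j = {i ∈ K : t_ij = 1}.

**Theorem 1.** *Let T have any fixed-margin distribution, and put δ_k = 2^{−k(k+1)}. Suppose that the complex numbers φ_j(S) satisfy |φ_j(S) − 1| < δ_k for all j and all S ⊂ K. Then*

$$E\prod_{j=1}^n\varphi_j(I_j)\ne0 .$$

The proof is given in Appendix A. The radius δ_k does not depend on m, n, the margins, or the weights.

The proof starts from the half-plane method of Heilmann and Lieb (1972), which Wagner (2009) applied to degree constraints. The columns and the unperturbed rows can be constrained at no cost. Each perturbed row then costs a factor of 2 in an angle. A similar loss for each added constraint appears in the work of Alimohammadi, Anari, Shiragur, and Vuong (2021) on sector-stable polynomials. We impose all constraints by means of the following standard fact.

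**Lemma 1.** *Let G(z, ω) be a polynomial in z ∈ ℂ and ω ∈ ℂ^d, and let Ω ⊂ ℂ^d be open. Suppose that each point of Ω lies in an open ball U such that G ≠ 0 on H × U, for some open half-plane H with 0 on its boundary. Then the coefficient of each power of z is either the zero polynomial or has no zeros in Ω.*

*Proof.* Fix U and H, and let e be the degree of G in z. The leading coefficient is the locally uniform limit of z^{−e}G(z, ω) as z → ∞ in H. By Hurwitz's theorem, it has no zeros in U. Thus G(·, ω) has degree e for every ω ∈ U.

The complement of H is convex, so the Gauss–Lucas theorem shows that ∂_z^a G ≠ 0 on H × U for 0 ≤ a ≤ e. Let z → 0 in H and apply Hurwitz's theorem again. The coefficient of z^a either has no zeros in U or vanishes on all of U. In the second case it is the zero polynomial. ∎

**Definition 1.** A *k-row count* is a statistic X = Σ_j f_j(I_j), where the patterns refer to a set of at most k rows and the f_j are real functions with |f_j| ≤ 1. Its *size* is μ(X) = Σ_j E|f_j(I_j)|, which is at most n.

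For example, s_ab is a 2-row count whose size is its mean. The number of islands that carry exactly one member of a guild of k species is a k-row count. We write Φ for the standard normal distribution function.

**Corollary 1.** *Let n ≥ 2, and let X be a k-row count whose f_j take values in {−1, 0, 1}. Under any fixed-margin distribution for which X has standard deviation σ > 0,*

$$\sup_x\big|P(X-EX\le\sigma x)-\Phi(x)\big|\le C_k\,\frac{\log n}{\sigma},$$

*where C_k depends only on k.*

*Proof.* Michelen and Sahasrabudhe (2019) proved the following. If a variable with values in {0, …, N} has standard deviation σ, and its probability generating function has no zero within distance δ of 1, then its standardized distribution function is uniformly within O(log N/(δσ)) of Φ. Apply this to X + n. Theorem 1, with φ_j = u^{f_j}, shows that we may take δ = δ_k/4. ∎

## 3. THE CO-OCCURRENCE OF TWO ROWS

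Under the uniform distribution, two rows enter the generating function symmetrically. This gives a stronger conclusion for Sanderson's statistic.

**Theorem 2.** *Let T be uniform on any nonempty Σ_rc, and let a ≠ b. Then E u^{s_ab} ≠ 0 whenever Re u > 0. Hence s_ab has the distribution of a sum of independent random variables with values in {0, 1, 2}. If its variance σ² is positive, then*

$$\sup_x\big|P(s_{ab}-Es_{ab}\le\sigma x)-\Phi(x)\big|\le\frac2\sigma$$

*and, for x ≥ 0,*

$$P\big(|s_{ab}-Es_{ab}|\ge x\big)\le2\exp\Big(-\frac{x^2}{2\sigma^2+4x/3}\Big).$$

*Proof.* Take (a, b) = (1, 2) and R = r_1 + r_2. The polynomial ∏_{i,j}(1 + x_i y_j) is nonzero when all of its variables have positive real part. Let F(x_1, x_2) be its coefficient of x_3^{r_3}⋯x_m^{r_m} y_1^{c_1}⋯y_n^{c_n}. This is a nonzero homogeneous polynomial of degree R. By repeated use of Lemma 1, F ≠ 0 when x_1 and x_2 have positive real part. By homogeneity, F(ξ, 1) ≠ 0 for all ξ outside (−∞, 0].

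Once rows 3, …, m have been filled in, each column needs zero, one, or two further 1's. If h columns need two, then R − 2h columns need one. Therefore

$$F(\xi,1)=\sum_h W_h\,\xi^h(1+\xi)^{R-2h}=(1+\xi)^R\,W(v),\qquad v=\frac1{\xi+2+\xi^{-1}},$$

where W(v) = Σ_h W_h v^h has nonnegative coefficients.

Every v ≠ 0 arises from some ξ ∉ {0, −1}. If W(v) = 0, then this ξ is negative, and so is v. Thus all zeros of W lie in (−∞, 0].

The probability generating function of s_12 is proportional to the coefficient of ξ^{r_1} in

$$\sum_h W_h u^h\xi^h(1+\xi)^{R-2h}=(1+\xi)^R\,W(uv). \tag{3}$$

If Re ξ > 0, then Re v > 0. If also Re u > 0, then uv lies outside (−∞, 0], and (3) is nonzero. Lemma 1 now gives the first assertion.

A real polynomial with positive leading coefficient and no zeros in the open right half-plane is a product of factors of degree at most 2 with nonnegative coefficients. Normalizing these factors gives the independent summands. Each summand lies within 2 of its mean, so the two bounds follow from the Berry–Esseen and Bernstein inequalities. ∎

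The passage from F to W is the usual γ-expansion of a palindromic polynomial (see Gal 2005). Lebowitz, Pittel, Ruelle, and Speer (2016) used factors of degree 2 in the same way for other graph-counting polynomials.

## 4. STATISTICS OF THE WHOLE TABLE

Theorem 1 with k = m is of little use for a large table, because δ_m is so small. However, a cumulant of fixed order expands into terms that each involve a bounded number of rows. We bound these terms one at a time. Write κ(X_1, …, X_q) for a joint cumulant and κ_p(Y) for the pth cumulant of Y.

### 4.1 Joint Cumulants of Counts

**Lemma 2.** *Let X_1, …, X_q be k-row counts, possibly on different sets of rows, and let 0 < ε < 1. Under any fixed-margin distribution,*

$$|\kappa(X_1,\dots,X_q)|\le C\,n^{\varepsilon}\min_a\mu(X_a)^{1-\varepsilon},$$

*where C depends only on k, q, and ε.*

*Proof.* By symmetry, it is enough to prove the bound with μ(X_1). Let K be the union of the sets of rows, and write X_a = Σ_j f_{aj}(I_j) with patterns taken in K. This does not change the sizes. Put δ = δ_{kq} and τ = δ/(4q).

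For θ ∈ ℂ^q with max_a |θ_a| ≤ τ, let

$$\varphi_j=\exp\Big(\sum_a\theta_af_{aj}\Big),\qquad M(\theta)=E\exp\Big(\sum_a\theta_aX_a\Big).$$

Then |φ_j − 1| ≤ δ/2, so M(θ) ≠ 0 by Theorem 1. For a pattern S with P(I_j = S) > 0, define

$$P_\theta(j,S)=\frac{E\big[1_{\{I_j=S\}}\exp(\sum_a\theta_aX_a)\big]}{M(\theta)} .$$

We claim that

$$0<|P_\theta(j,S)|\le4/\delta . \tag{4}$$

For the upper bound, multiply the single value φ_j(S) by 1 + z, where |z| ≤ δ/4. The hypothesis of Theorem 1 still holds, and the expectation becomes M(θ)[1 + zP_θ(j, S)]. This is nonzero for every such z, which gives the upper bound.

For the lower bound, condition on I_j = S. The remaining cells again have a fixed-margin distribution. It is obtained by setting w_ij = 0 for i ∈ K, lowering r_i by 1 for i ∈ S, and lowering c_j by |S|. Theorem 1 for that distribution shows that the numerator of P_θ(j, S) is nonzero. This proves (4).

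Now suppose that max_a |θ_a| ≤ ετ/2. By (4), the function

$$h(\zeta)=\log(4/\delta)-\log|P_{2\zeta\theta/\varepsilon}(j,S)|$$

is nonnegative and harmonic in the unit disk. Harnack's inequality gives h(ε/2) ≥ (1 − ε)h(0), and hence

$$|P_\theta(j,S)|\le(4/\delta)\,P(I_j=S)^{1-\varepsilon}.$$

Summing over j and S and using Hölder's inequality, we obtain

$$\Big|\frac{\partial\log M}{\partial\theta_1}\Big|=\Big|\sum_{j,S}f_{1j}(S)P_\theta(j,S)\Big|\le\frac4\delta\,(2^{kq}n)^{\varepsilon}\mu(X_1)^{1-\varepsilon}.$$

The joint cumulant is the mixed derivative of ∂ log M/∂θ_1 in θ_2, …, θ_q at the origin. Cauchy's estimate on the polydisk of radius ετ/2 completes the proof. ∎

### 4.2 A Central Limit Theorem

**Definition 2.** A *quadratic statistic of order k* is a finite sum Y = Σ_α b_α Y_α with real coefficients, in which each Y_α is a k-row count or a product XX′ of two k-row counts. Put ℓ_α = 1 in the first case and ℓ_α = 1 + μ(X) + μ(X′) in the second. The *scale* of this representation is

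$$B=\sum_\alpha|b_\alpha|\,\ell_\alpha .$$

Different terms may use different rows, so Y may depend on the entire table. Our estimates control only its cumulants of high order, but the next result shows that this is enough.

**Lemma 3** (Janson 1988). *Let Y_1, Y_2, … have mean 0, variance 1, and finite moments. Suppose that for some p_0 we have κ_p(Y_ν) → 0 as ν → ∞, for every p ≥ p_0. Then Y_ν converges to N(0, 1) in distribution, and all moments converge.*

**Theorem 3.** *Fix k and ε > 0. Consider any sequence of fixed-margin distributions with n → ∞. For each, let Y be a quadratic statistic of order k with scale B > 0. If*

$$\operatorname{sd}(Y)\ge n^{\varepsilon}B, \tag{5}$$

*then (Y − EY)/sd(Y) converges to N(0, 1) in distribution, and all moments converge.*

*Proof.* We may assume that ε < 1. Fix p ≥ 2 and terms Y_{α_1}, …, Y_{α_p}, with repetitions allowed. List all of their factors, one or two for each of the p positions. To a partition of this list, attach a bipartite graph that joins each block to the positions from which it takes a factor. The formula of Leonov and Shiryaev (1959) states that

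$$\kappa(Y_{\alpha_1},\dots,Y_{\alpha_p})=\sum_{\pi}\prod_{V\in\pi}\kappa(\text{factors in }V),$$

where the sum is over the partitions π whose graph is connected. The number of these partitions is bounded in terms of p.

Fix such a partition. Choose a spanning tree of its graph, rooted at a block. By Lemma 2, the cumulant of the root block is at most Cn in absolute value.

Every other block has a parent position i and contains a factor of Y_{α_i}. A position is adjacent to at most two blocks, and one of them is its own parent. Consequently, different blocks have different parent positions, and each of these positions carries a product of two counts. Lemma 2, applied with ε/2, bounds the cumulant of the block with parent i by Cn^{ε/2}ℓ_{α_i}.

There are at most p blocks other than the root, and every ℓ_α is at least 1. Thus

$$|\kappa(Y_{\alpha_1},\dots,Y_{\alpha_p})|\le C\,n^{1+p\varepsilon/2}\prod_{i=1}^p\ell_{\alpha_i},$$

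where C depends only on k, p, and ε. By multilinearity, |κ_p(Y)| ≤ Cn^{1+pε/2}B^p. Condition (5) then gives

$$\frac{|\kappa_p(Y)|}{\operatorname{sd}(Y)^p}\le C\,n^{1-p\varepsilon/2},$$

which tends to 0 for every p > 2/ε. The theorem follows from Lemma 3. ∎

## 5. APPLICATIONS

### 5.1 The Roberts–Stone Statistic

**Corollary 2.** *Fix ε > 0. For any sequence of fixed-margin distributions with n → ∞ and*

$$\operatorname{sd}(Q)\ge n^{\varepsilon}\Big(m^2+\sum_{j}c_j^2\Big), \tag{6}$$

*the variable (Q − EQ)/sd(Q) converges to N(0, 1), with all moments. The same is true if m → ∞ and sd(Q) ≥ m^ε(n² + Σ_i r_i²).*

*Proof.* Formula (1) represents Q as a quadratic statistic of order 2. Every table satisfies Σ_{a≠b} s_ab = Σ_j c_j(c_j − 1). Hence

$$B=\sum_{a\ne b}(1+2Es_{ab})\le2\Big(m^2+\sum_jc_j^2\Big),$$

and Theorem 3 applies with ε/2. For the last assertion, note that

$$Q=\operatorname{tr}(\mathbf T\mathbf T^{\top}\mathbf T\mathbf T^{\top})-\sum_ir_i^2. \tag{7}$$

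Transposing the table therefore changes Q only by a constant. ∎

### 5.2 Margins of Rasch Type

We now verify (6) for a broad family of margins. Suppose that the matrix Z with entries

$$z_{ij}=\frac{e^{\alpha_i+\beta_j}}{1+e^{\alpha_i+\beta_j}} \tag{8}$$

has row sums **r** and column sums **c**. This is the fitted Rasch model, and it is also the maximum entropy matrix of Barvinok (2010).

**Theorem 4.** *Let T be uniform on Σ_rc, with margins given by (8). Suppose that n → ∞, m/log n → ∞, and m ≤ n^{1−ε} for a fixed ε > 0. Suppose also that the empirical distributions of the α_i and of the β_j converge weakly to probability distributions on the real line, each having at least three points in its support. Then var(Q) ≥ cm³n³ for some c > 0 and all large n, and (Q − EQ)/sd(Q) converges to N(0, 1).*

The proof is given in Appendix B. The theorem describes a test that is taken by many more persons than it has items, where both the abilities and the difficulties vary.

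### 5.3 Linear Statistics and Structural Zeros

A linear statistic Σ a_ij t_ij is a weighted sum of m counts that each use one row. Its scale is B = Σ_i max_j |a_ij|. By Theorem 3, a linear statistic with bounded coefficients is asymptotically normal if n → ∞ and its standard deviation is at least mn^ε. This holds for all weights and all patterns of structural zeros.

In this generality the power of m cannot be lowered. Take m = n and all margins equal to 1, and allow only the cells (i, i) and (i, i + 1), with indices modulo m. There are then two tables. With equal weights, the number of 1's on the diagonal is 0 or m, each with probability 1/2. Its standard deviation is m/2, and it is not asymptotically normal.

## 6. DISCUSSION

Our results replace assumptions on the individual margins by an assumption on the variance of the statistic. For Sanderson's statistic under the uniform distribution, the normal approximation holds whenever the variance is large, and the tail bound of Theorem 2 holds at every table size. Where the approximations apply, a Monte Carlo method such as SIS needs to supply only a mean and a variance. We have not given closed forms for these two quantities.

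For Q our answer is partial. In the setting of Theorem 4, the lower bound on sd(Q) exceeds the scale in (6) by a factor of order (n/m)^{1/2}. The argument therefore needs an elongated table, and it does not cover dense tables in which m and n are comparable. Theorem 4 also excludes constant margins. Theorem 3 supplies no rate of convergence, so it gives no reason to replace simulation for a table as small as the 13 × 17 finch data.

The example in Section 5.3 shows that any substantial improvement for square tables must use more than the general form (2). A natural question is whether, for uniform tables, the cumulants in Lemma 2 become smaller on average as more distinct rows enter them.

## APPENDIX A: PROOF OF THEOREM 1

Take K = {1, …, k} and η = π2^{−k}. Regard the φ_j(S) as variables ranging over the open polydisk 𝒟 with center 1 and radius δ_k. Define

$$G=\prod_{j=1}^n\Big[\sum_{S\subset K}\varphi_j(S)\prod_{i\in S}w_{ij}x_iy_j\Big]\prod_{j=1}^n\prod_{i>k}(1+w_{ij}x_iy_j).$$

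The coefficient of ∏x_i^{r_i}∏y_j^{c_j} in G is a positive multiple of the expectation in the theorem. It is positive at φ ≡ 1, so none of the intermediate coefficients taken below is the zero polynomial.

*Step 1: A zero-free domain for G.* Let |arg x_i| < (π − η)/2 for i ≤ k. Let all other x_i and all y_j have positive real part. The factors with i > k are then nonzero.

For i ≤ k, the number ζ_i = w_ij x_i y_j is either 0 or has |arg ζ_i| < π − η/2. The identity

$$|1+\rho e^{i\psi}|^2=(1+\rho)^2-4\rho\sin^2(\psi/2)$$

shows that |1 + ρe^{iψ}| ≥ (1 + ρ)cos(ψ/2) for ρ ≥ 0 and |ψ| ≤ π. Hence

$$|1+\zeta_i|\ge(1+|\zeta_i|)\sin(\eta/4)\ge2^{-k-1}(1+|\zeta_i|).$$

It follows that |∏_{i≤k}(1 + ζ_i)| ≥ δ_k∏_{i≤k}(1 + |ζ_i|). The jth bracket differs from ∏_{i≤k}(1 + ζ_i) by strictly less than this amount. Thus G ≠ 0 on the stated domain for all φ ∈ 𝒟.

*Step 2: The columns and the other rows.* Apply Lemma 1 in turn to y_1, …, y_n and x_{k+1}, …, x_m, taking the coefficient that corresponds to the prescribed margin. We obtain a polynomial F_k(x_1, …, x_k, φ) that is nonzero when φ ∈ 𝒟 and all |arg x_i| < (π − η)/2.

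In each monomial of G, the total degrees in x and in y agree. Hence F_k is homogeneous in x, of degree r_1 + ⋯ + r_k. Let Ω_l(θ) be the open set of l-tuples that lie in some open sector with vertex 0 and angle θ. By homogeneity, F_k ≠ 0 on Ω_k(π − η) × 𝒟.

*Step 3: The rows in K.* Suppose that l ≥ 2 and F_l ≠ 0 on Ω_l(θ) × 𝒟, where π/2 < θ < π. Let F_{l−1} be the coefficient of x_l^{r_l} in F_l.

Take a point of Ω_{l−1}(2θ − π). After a rotation, its coordinates satisfy |arg x_i| < θ − π/2, and so do the coordinates of all nearby points. If Re x_l > 0, then the l arguments all lie in one of the intervals

$$(\pi/2-\theta,\ \pi/2)\qquad\text{or}\qquad(-\pi/2,\ \theta-\pi/2).$$

Both intervals have length θ, so F_l ≠ 0 at these points. By Lemma 1, F_{l−1} ≠ 0 on Ω_{l−1}(2θ − π) × 𝒟.

Each step doubles π − θ. After k − 1 steps the angle is π − 2^{k−1}η = π/2, so F_1(1, φ) ≠ 0 for φ ∈ 𝒟. By homogeneity, F_1 is x_1^{r_1} times the required coefficient. ∎

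## APPENDIX B: PROOF OF THEOREM 4

For an m × n matrix A with entries in [0, 1], put H = AA^⊤A/(mn) and

$$\Delta(A)=\frac1{m^2n^2}\sum_{a,b,j,l}A_{aj}A_{bl}(1-A_{al})(1-A_{bj})\,(H_{aj}+H_{bl}-H_{al}-H_{bj})^2 .$$

We bound var(Q) below in terms of EΔ(T), compare Δ(T) with Δ(Z), and show that Δ(Z) has a positive limit.

*Step 1: Independent swaps.* Choose ⌊m/2⌋ disjoint pairs of rows and ⌊n/2⌋ disjoint pairs of columns. They determine disjoint 2 × 2 blocks. Call a block a *checkerboard* if it is a permutation matrix. Let ℱ record which blocks are checkerboards, together with all entries outside those blocks. Given ℱ, the orientations of the checkerboards are independent uniform signs.

Consider a checkerboard in rows a, b and columns j, l. Let χ = 1 if t_aj = 1, and let χ = −1 otherwise. Put L = TT^⊤T and

$$D=L_{aj}+L_{bl}-L_{al}-L_{bj},$$

so that |D| ≤ 2mn. The gradient of the trace in (7) is 4L. Changing the four entries of a block within [0, 1] changes each entry of L by O(m + n). Therefore moving χ from −1 to 1 changes Q by 4D + O(m + n), and

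$$E(Q\chi\mid\mathcal F)=2E(D\mid\mathcal F)+O(m+n).$$

Next we bound the conditional variance of D. Reversing another block in rows a, b changes D by O(m). Reversing another block in columns j, l changes it by O(n). Reversing the block itself changes it by O(m + n), and reversing any other block changes it by O(1). By the Efron–Stein inequality,

$$\operatorname{var}(D\mid\mathcal F)=O(m^2n+mn^2)=o(m^2n^2).$$

Thus, uniformly over the blocks,

$$[E(Q\chi\mid\mathcal F)]^2\ge4E(D^2\mid\mathcal F)-o(m^2n^2).$$

By Bessel's inequality, var(Q | ℱ) is at least the sum of the left side over all checkerboards.

Now average over uniformly chosen pairings. There are (1 + o(1))mn/4 blocks. For a fixed table and a uniformly placed block, the mean of D² times the indicator of a checkerboard is (2 + o(1))m²n²Δ(T). We conclude that

$$\operatorname{var}(Q)\ge\big(2E\Delta(\mathbf T)-o(1)\big)\,m^3n^3. \tag{B.1}$$

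*Step 2: Replacing T by Z.* A table of independent Bernoulli(z_ij) entries assigns the same probability to each member of Σ_rc. Barvinok (2010) proved that such a table lies in Σ_rc with probability at least (mn)^{−γ(m+n)}, for an absolute constant γ.

Let ‖A‖_□ be the largest absolute sum of A over a submatrix, divided by mn. For fixed x > 0, Hoeffding's inequality and a union bound over submatrices give

$$P\big(\|\mathbf T-Z\|_\square>x\big)\le2^{m+n+1}e^{-2x^2mn}(mn)^{\gamma(m+n)} .$$

This tends to 0 because m ≤ n and m/log n → ∞.

Expanding the products shows that Δ is a fixed linear combination of homomorphism densities of simple bipartite graphs. The counting lemma (Lovász 2012) states that the densities of a graph with e edges in two [0, 1]-valued matrices differ by at most e times their distance in ‖·‖_□. Since Δ is bounded, it follows that

$$E\Delta(\mathbf T)=\Delta(Z)+o(1). \tag{B.2}$$

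*Step 3: Positivity of the limit.* Let ν and ν′ be the limiting distributions of the α_i and the β_j. Regard the kernel

$$\mathcal W(\alpha,\beta)=\frac{e^{\alpha}}{e^{\alpha}+e^{-\beta}}$$

as an operator from L²(ν′) to L²(ν). The kernel is bounded and continuous. Hence Δ(Z) converges to the integral Δ_∞ obtained by replacing A with 𝒲, H with the kernel ℋ of 𝒲𝒲*𝒲, and averages with integrals.

Suppose that Δ_∞ = 0. Since 0 < 𝒲 < 1, the mixed differences of ℋ vanish almost everywhere. Then ℋ(α, β) = f(α) + g(β) almost everywhere, so ℋ has rank at most 2. The singular values of ℋ are the cubes of those of 𝒲, so 𝒲 also has rank at most 2. By continuity, every 3 × 3 minor of 𝒲 at points of the two supports is 0. But a minor at three distinct values of α and three distinct values of β is a positive multiple of a Cauchy determinant, which is nonzero. This contradiction shows that Δ_∞ > 0.

Combining (B.1) and (B.2), we obtain var(Q) ≥ cm³n³ for all large n. Since m² + Σ_j c_j² ≤ 2m²n,

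$$\frac{\operatorname{sd}(Q)}{m^2+\sum_jc_j^2}\ge\frac{\sqrt c}{2}\Big(\frac nm\Big)^{1/2}\ge\frac{\sqrt c}{2}\,n^{\varepsilon/2}.$$

Corollary 2, applied with ε/4, completes the proof. ∎
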